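# Population hazard ratios from a baseline instrument: the homogeneity hidden in the marginal structural Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variable estimators of a population hazard ratio rely on an added condition, such as rank invariance or the absence of some interaction with the unmeasured confounder. We show that the marginal structural Cox model, in its usual current-treatment form, can supply that condition itself. Suppose that, within each subject, doses given more than $\omega$ time units apart do not interact in the hazard. This places no restriction on how subjects differ from one another. For $\omega=0$ we prove that the marginal model holds if and only if the confounder acts additively on the hazard. One baseline instrument then identifies the hazard ratio for binary or continuous, fixed or time-varying treatments. For $\omega>0$ and finitely many treatment levels, the identified set has diameter $O(\sqrt\omega)$. This order is attained at every regular law with a time-fixed binary treatment. An estimator that does not use $\omega$ has error of order $n^{-1/2}+\sqrt\omega$. The time-fixed marginal model is the end point at which $\omega$ equals the length of follow-up, and there no consistent estimator exists.

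## 1 Introduction

The effect of a treatment on a failure time is usually reported as a hazard ratio (HR) from a Cox model [1]. Since frail subjects leave the risk set first, this ratio need not describe any individual [2, 3]. The marginal structural Cox model [4] gives it a population meaning: if everybody followed the treatment path $x(\cdot)$, the hazard would be $\alpha(t)e^{\beta x(t)}$.

When some confounders are unmeasured, it is natural to estimate $\beta$ with an instrumental variable. The available methods each add a substantive condition. Wang et al. [5] take a binary treatment and a binary instrument, and exclude additive instrument–confounder interaction in the choice of treatment. Cui et al. [6] extend this to time-varying treatments, with an instrument and a condition of the same type at every visit. Tedesco et al. [7] assume rank invariance. MacKenzie et al. [8] let the confounder enter the hazard additively, and insert the instrument in the partial likelihood score. Their model has been criticized as artificial, and their score is only approximately unbiased [5]. Martínez-Camblor, MacKenzie and O'Malley [9] set the most ambitious goal, which is to estimate $\beta$ from the marginal model and an instrument alone, for treatments and instruments of any type.

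In this work we determine how far that goal can be reached. It cannot be reached if the marginal model only covers constant treatments, as in [9]. The model of [4] also covers paths that switch, and we show that this changes the answer. If the effects of doses given at different times add up *within* each subject, the marginal model forces the hazard difference to be the same *between* subjects. The additive model of [8] is then the only one possible, and a baseline instrument identifies $\beta$ without monotonicity or a model for the choice of treatment. If doses can interact over a range $\omega$, the loss of identification is of exact order $\sqrt\omega$.

It is known that additive hazards marginalize well while conditional Cox models do not [10], and that heterogeneous effects make the marginal hazard difference drift over time [11]. To our knowledge, the converse proved here and its quantitative form are new. The step from a common hazard difference to an instrumental moment equation uses the exponential weights of structural cumulative survival models [12, 13]. Those works assume the homogeneity that we derive.

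Section 2 sets out the notation and the assumptions. Section 3 contains the two homogeneity theorems. Section 4 deals with identification and estimation, and Section 5 shows that the rates are sharp. Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2 General framework and notation

Follow-up takes place on $[0,\tau)$. Treatment levels lie in a compact set $\mathcal X\subset\mathbb R$ containing $0$. A *regime* is a right-continuous step function $x:[0,\tau)\to\mathcal X$ with finitely many switches. A level $a$ also denotes the constant regime.

The variable $U$ collects the unmeasured characteristics of a subject, and may be a whole trajectory. The failure time under the regime $x$ satisfies
$$
P\{T(x)>t\mid U=u\}=e^{-\Lambda_x(t;u)},\qquad \Lambda_x(t;u)=\int_0^t\lambda_x(s;u)\,ds .
$$
The hazard $\lambda_x(t;u)$ is measurable, takes values in $[0,M]$, and depends on $x$ only through its restriction to $[0,t]$. For fixed switching times, $\Lambda_x(t;u)$ is continuous in the levels of $x$. We write
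$$
S_x(t)=E\,e^{-\Lambda_x(t;U)}=e^{-A_x(t)},\qquad A_x(t)=\int_0^t\alpha_x(s)\,ds,
$$
and $\alpha=\alpha_0$, $A=A_0$. The marginal hazards $\alpha_x$ are also bounded by $M$.

Fix $\omega\in[0,\tau]$. A *grid regime* switches only at multiples of $\omega$. When $\omega=0$, every regime counts as a grid regime. Two sets of times are *separated* if each point of one is more than $\omega$ away from each point of the other.

**Assumption 1 (marginal model).** For constant regimes, $\alpha_a(t)=\alpha(t)e^{\beta a}$. For grid regimes, $\alpha_x(t)$ depends on $x$ only through its restriction to $[t-\omega,t]$.

For $\omega=0$ this is the standard model
$$
\alpha_x(t)=\alpha(t)e^{\beta x(t)}. \tag{1}
$$
For $\omega>0$ it is weaker. Only changes at scheduled visits are modelled, and an unspecified transition is allowed after each change.

**Assumption 2 (distant doses do not interact).** For all $t$ and $u$:

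(a) altering a regime on an interval of length $l$ changes $\Lambda_x(t;u)$ by at most $M(l+\omega)$;

(b) if a regime is altered on two separated sets, the change in $\Lambda_x(t;u)$ is the sum of the changes produced by each alteration alone.

Assumption 2 holds whenever $\lambda_x(t;u)$ depends only on the treatment received during $[t-\omega,t]$, whatever its form. In particular, it holds with $\omega=0$ for every hazard $h(t,x(t),u)$, which includes frailty and random-coefficient models. Permanent carry-over is allowed too: with a suitable $M$, the hazard may contain a term $\int_0^t g(t,s,x(s),u)\,ds$ with $g$ bounded. Such a term arises from a time-varying confounder that responds additively to past treatment.

At $\omega=\tau$, Assumption 2 is void and Assumption 1 concerns constant regimes only. This is the model of [9], with bounded hazards.

Let $X$ be the random regime that a subject follows while event-free, and let $T$ be the actual failure time. The instrument $W$ is real and bounded. It may be a function of several original instruments.

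**Assumption 3 (valid instrument).** $W$ is independent of $U$, and $P\{T>t\mid W,X,U\}=e^{-\Lambda_X(t;U)}$.

The censoring time $C$ is independent of $(W,X,U,T)$, and $G(t)=P\{C>t\}$ satisfies $G(\tau-)>0$. We observe $W$, $Z=\min(T,C,\tau)$, the event indicator, and $X$ up to time $Z$. These determine the law $\mathsf P$ of the uncensored record, which consists of $W$, $T\wedge\tau$ and $X$ up to $T\wedge\tau$.

**Assumption 4 (relevance and regularity).** The function $E\{W\mid X(0)=a\}$ is monotone in $a$ and not almost surely constant. Moreover, $P\{T\le t\}>0$ for every $t>0$, and the number of switches before $T\wedge\tau$ has a finite mean.

Assumption 4 involves only $\mathsf P$. For a binary treatment, its first part says that $W$ and $X(0)$ are correlated. The data need not contain any switch.

## 3 The marginal structural Cox model and additive confounding

The mechanism is easiest to see when hazards depend only on the current treatment. Let a regime alternate ever faster between $0$ and $1$. Each subject's survival tends to the geometric mean of his or her two survival probabilities. Model (1) says the same of the population, so
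$$
E\sqrt{e^{-\Lambda_0(t;U)}\,e^{-\Lambda_1(t;U)}}=\sqrt{E e^{-\Lambda_0(t;U)}\;E e^{-\Lambda_1(t;U)}} . \tag{2}
$$
This is equality in the Cauchy–Schwarz inequality. Hence $\Lambda_1(t;U)-\Lambda_0(t;U)$ is not random. The first theorem allows carry-over, and shows that without carry-over a single switch is enough.

**Theorem 1.** Let Assumption 2 hold with $\omega=0$.

(i) Model (1) holds for all regimes if and only if, with probability one, for all $x$ and $t$,
$$
\Lambda_x(t;U)=\int_0^t e^{\beta x(s)}dA(s)+\eta(t;U), \tag{3}
$$
where $\eta$ does not depend on $x$ and $E e^{-\eta(t;U)}=1$.

(ii) If $\lambda_x(t;u)$ depends on $x$ only through $x(t)$, then (3) follows from the validity of (1) for regimes with at most one switch. $\square$

For constant regimes, (3) is the additive confounding model of [8]. Part (ii) needs switches in both directions. Indeed, let the untreated hazards be heterogeneous, and give every treated subject the hazard $\alpha(t)e^\beta$. Then (1) holds for all regimes that start treatment and never stop it, but (3) fails.

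For $\omega>0$, individual effects can differ from the population effect. We measure the difference by
$$
R(t,x,U)=\Lambda_x(t;U)-\Lambda_0(t;U)-\int_0^t\{e^{\beta x(s)}-1\}\,dA(s).
$$
A bound for each fixed regime would not suffice, because under confounding subjects may time their treatment to exploit their own deviations. The next bound allows any such selection.

**Theorem 2.** Let $\mathcal X$ be finite, and let Assumptions 1 and 2 hold with $\omega>0$. Let $X$ be any random regime, dependent on $U$ in any way, and let $J$ be its number of switches. Then
$$
\sup_{t<\tau}E\,|R(t,X,U)|\le K\sqrt{(1+EJ)\,\omega},
$$
where $K$ depends only on $M$, $\tau$ and the size of $\mathcal X$. $\square$

## 4 Identification and estimation of the causal marginal hazard ratio

Fix an arbitrary $B>0$. Let $\Theta_\omega(\mathsf P)$ be the set of $\beta\in[-B,B]$ for which some model satisfying Assumptions 1–3 generates $\mathsf P$. This is the identified set.

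Put $\widetilde W=W-EW$. For $|b|\le B$ and a continuous nondecreasing function $L$ with $L(0)=0$, define
$$
\pi_{b,L}(t)=\exp\Big\{\int_0^t e^{bX(s)}dL(s)\Big\},
$$
$$
\Gamma(b,L)=\sup_{t<\tau}\max\Big\{\big|E[I(T>t)\pi_{b,L}(t)]-1\big|,\ \big|E[\widetilde W I(T>t)\pi_{b,L}(t)]\big|\Big\}.
$$

**Theorem 3.** Let $\mathsf P$ satisfy Assumption 4.

(i) If Assumptions 1–3 hold with $\omega=0$ and $|\beta|\le B$, then $\Gamma(\beta,A)=0$, and $\Gamma(b,L)=0$ implies $b=\beta$. Hence $\Theta_0(\mathsf P)=\{\beta\}$.

(ii) If $\mathcal X$ is finite, there is a constant $K$, not depending on $\omega$, such that
$$
\operatorname{diam}\Theta_\omega(\mathsf P)\le K\sqrt\omega\qquad(0<\omega\le\tau).\qquad\square
$$

Given an iid sample, define $\Gamma_n$ like $\Gamma$, with three replacements. Expectations become sample means, $\widetilde W$ becomes $w_i-\bar w$, and $I(T>t)$ becomes $I(z_i>t)/\widehat G(t)$. Here $\widehat G$ is the Kaplan–Meier estimator of $G$. Let $(\widehat\beta,\widehat L)$ minimize $\Gamma_n$, to within $n^{-1/2}$, over $|b|\le B$ and $L(\tau)\le M\tau$.

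**Theorem 4.** Let Assumptions 1–4 hold with $|\beta|\le B$, and let $\mathcal X$ be finite if $\omega>0$. Suppose that the observed number of switches has a finite variance. Then
$$
|\widehat\beta-\beta|\le K\sqrt\omega+O_P(n^{-1/2}).
$$
The constant and the remainder depend on the model only through the law of the observed data and the fixed quantities $M,B,\tau,\mathcal X$. $\square$

The weights $\pi$ are what the score of [8, 9] lacks. Let $N$ and $Y$ be the observed counting and at-risk processes. Under (3),
$$
E\big[\pi_{\beta,A}(t)\{dN(t)-Y(t)e^{\beta X(t)}dA(t)\}\mid W\big]=-G(t)\,d\,Ee^{-\eta(t;U)}=0 .
$$
Thus that score is correctly centred once each subject is weighted by the inverse of the marginal survival under his or her own regime.

Without the weights it is not centred. For example, take $\tau=1$, $\alpha=1$ and no censoring. Let $W\in\{0,1\}$ and $U\in\{-1,1\}$ be independent and uniform, and let $X=W\,I(U=1)$ and $e^{-\eta(t;U)}=1+cUt$, with $c$ small. The unweighted score at the true $\beta$, divided by $n$, tends to
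$$
\frac c4\int_0^1\{1-\bar w(t)\}\big(e^{-t}-e^{-te^\beta}\big)dt,
$$
where $\bar w(t)=E[WY(t)e^{\beta X}]/E[Y(t)e^{\beta X}]<1$. This is nonzero whenever $c\beta\ne0$.

The instrument may be valid only given measured covariates $Q$. In that case, include $Q$ in $U$ and put $\widetilde W=W-E\{W\mid Q\}$. The proof of Theorem 3 uses independence only through $E\{\widetilde W\mid U\}=0$. The theorem therefore remains true, with $\widetilde W$ in place of $W$ in Assumption 4.

## 5 Sharpness of the rates

**Theorem 5.** Let $\mathcal X=\{0,1\}$.

(i) Let $\mathsf P$ be generated under Assumptions 1–3 with $\omega=0$, $|\beta|<B$ and a time-fixed treatment. Suppose that, for some $c\in(0,1)$, all hazards lie in $[c,M-c]$ and $P\{X=1\mid W,U\}\le1-c$. Then there is $c'>0$ such that
$$
[\beta-c'\sqrt\omega,\ \beta+c'\sqrt\omega]\subset\Theta_\omega(\mathsf P)\qquad(0<\omega\le\tau).
$$

(ii) Let $\tau=1$ and $M=2$, and divide the follow-up into $m$ equal periods. Let $W,D_1,\dots,D_m$ be independent fair Bernoulli variables, and let $X=WD_i$ in period $i$. Let $T$ be an independent unit exponential variable. Call the resulting law $\mathsf P_m$. There is $c'>0$, depending only on $B$, such that for all positive integers $m,k$ and $\omega=1/(mk)$,
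$$
[-c'\sqrt{m\omega},\ c'\sqrt{m\omega}]\subset\Theta_\omega(\mathsf P_m).
$$
In these models the bound of Theorem 2 is attained up to a constant factor.

All the models used in (i) and (ii) satisfy (1) exactly, for every regime. $\square$

For the laws in (i) that satisfy Assumption 4, the diameter of the identified set is therefore of exact order $\sqrt\omega$. Part (ii) shows that the identified set need not shrink when subjects switch about once every $\omega$ time units.

Taking $\omega=\tau$ shows that no estimator is consistent throughout the time-fixed marginal model. Consequently, Theorem 2 of [9] cannot hold if its instrumental conditions are read in the usual sense of Assumption 3.

## 6 Discussion

Neither the marginal model nor Assumption 2 forces homogeneous effects on its own. Together they do, and this is what allows an instrument to identify the population hazard ratio.

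The result can also be read as a warning. Suppose a treatment acts only while it is taken, and changes the hazard more in some patients than in others. Then the current-treatment marginal Cox model is misspecified, however it is fitted. This can be checked in part, because $U$ may include measured covariates. Under (3), the ratio of the survival curves under two regimes is the same in every baseline subgroup.

The scope has limits. Switching regimes must be meaningful, even if nobody follows them. That is reasonable for a drug, but not for the surgical procedures compared in [9], where only $\omega=\tau$ applies. Assumption 2 is a substantive condition, and it is not implied by those of [5–7].

Approximate validity of (1) also gives only a square-root guarantee. Suppose the left side of (2) is $1-\varepsilon$ times the right side, and put $Q_a=e^{-\Lambda_a(t;U)}/S_a(t)$. Then $E(\sqrt{Q_1}-\sqrt{Q_0})^2=2\varepsilon$, so a misfit of size $\varepsilon$ can conceal heterogeneity of size $\sqrt\varepsilon$.

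Finally, we have assumed bounded hazards and independent censoring. The limit distribution and the finite-sample behaviour of $\widehat\beta$ are not studied here.

## Appendix

### Proofs of the results

The letter $K$ denotes a constant that may change from line to line. We begin with Theorem 2, which is used in the proof of Theorem 1.

*Proof of Theorem 2.*

Constants depend only on $M$, $\tau$ and $|\mathcal X|$. Fix $t$. The grid divides $[0,\tau)$ into $k=\lceil\tau/\omega\rceil$ half-open blocks, and $k\omega\le2\tau$. Nonadjacent blocks are separated. For a grid regime $x$, put
$$
\ell(x)=A_x(t)-\Lambda_x(t;U),\qquad Q(x)=e^{\ell(x)} .
$$
We use three facts.

- $EQ(x)=1$ and $|\ell(x)|\le M\tau$.
- Altering one block changes $\ell$ by at most $4M\omega$. Indeed, $\Lambda_x(t;U)$ changes by at most $2M\omega$, and hence so does $A_x(t)=-\log Ee^{-\Lambda_x(t;U)}$.
- Alterations on separated unions of blocks have additive effects on $\ell$. For $\Lambda_x$ this is Assumption 2(b). For $A_x$ it follows from Assumption 1, because a window $[s-\omega,s]$ meets at most one of two separated sets.

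*Step 1: a fixed regime.* Let $y$ be a grid regime. Fix an alteration on each of $r$ pairwise nonadjacent blocks. For $H\subset\{1,\dots,r\}$, let $y^H$ be the result of applying the alterations indexed by $H$. Put
$$
\xi_j=Q(y^{\{j\}})/Q(y)-1,\qquad\text{so that}\qquad |\xi_j|\le d:=e^{4M\omega}-1\le K\omega .
$$
Write $E_y[\,\cdot\,]=E[Q(y)\,\cdot\,]$, which is expectation under a probability measure. By additivity,
$$
E_y\prod_{j\in H}(1+\xi_j)=EQ(y^H)=1\qquad\text{for every }H .
$$
Induction on $|H|$ gives $E_y\prod_{j\in H}\xi_j=0$ for every nonempty $H$. The $\xi_j$ thus form a bounded multiplicative system, and Azuma's argument [14] applies. By convexity, for every real $\theta$,
$$
E_y e^{\theta\sum_j\xi_j}\le E_y\prod_j\Big\{\cosh(\theta d)+\frac{\xi_j}{d}\sinh(\theta d)\Big\}=\cosh^r(\theta d)\le e^{r\theta^2d^2/2}.
$$
Since $Q(y)\ge e^{-M\tau}$, it follows that $\|\sum_j\xi_j\|_4\le K\omega\sqrt r$ under the original probability. Moreover,
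$$
\ell(y^{\{1,\dots,r\}})-\ell(y)=\sum_j\log(1+\xi_j),
$$
and this differs from $\sum_j\xi_j$ by at most $Kr\omega^2\le K\omega\sqrt r$.

Now let $x$ differ from $0$ on at most $r$ blocks. Pass from $0$ to $x$ by altering first the even blocks and then the odd ones. Applying the preceding bound twice gives
$$
\|\ell(x)-\ell(0)\|_4\le K\omega\sqrt r. \tag{4}
$$

*Step 2: a random grid regime.* We use a standard dyadic decomposition. Number the blocks from $0$. A *run of order $j$* consists of $2^j$ consecutive blocks, starting at a multiple of $2^j$. There are at most $k2^{-j}$ such runs.

For a run $I$ and a level $a$, let $x_{I,a}$ equal $a$ on all blocks of $I$ except the last, and $0$ elsewhere. Put
$$
D_{I,a}=|\ell(x_{I,a})-\ell(0)|+4M\omega,\qquad V_j=\Big(\sum_{I\text{ of order }j}\ \sum_{a\in\mathcal X}D_{I,a}^4\Big)^{1/4}.
$$
By (4),
$$
\|V_j\|_4\le K(k2^{-j})^{1/4}\,\omega2^{j/2}=K\omega k^{1/4}2^{j/4}.
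$$

Let $\widetilde X$ be the grid regime that agrees with $X$ at the start of every block. It has at most $J+1$ intervals of constancy. Each is a disjoint union of runs, with at most two runs of each order. The resulting partition of $[0,\tau)$ has $n_j\le\min\{2(J+1),k2^{-j}\}$ runs of order $j$.

Reset the last block of every run to $0$. Each reset changes $\ell$ by at most $4M\omega$, and the remaining parts of the runs are pairwise separated. If $a_I$ is the level of $\widetilde X$ on $I$, additivity and Hölder's inequality give
$$
|\ell(\widetilde X)-\ell(0)|\le\sum_I D_{I,a_I}\le\sum_j n_j^{3/4}V_j .
$$
Put $m=1+EJ$. A second use of Hölder's inequality yields
$$
E|\ell(\widetilde X)-\ell(0)|\le\sum_j(En_j)^{3/4}\|V_j\|_4\le K\omega k^{1/4}\sum_{j\ge0}\min(m,k2^{-j})^{3/4}\,2^{j/4}.
$$
Split the last sum at $2^j=k/m$. Both parts are geometric, and each is at most $Km^{1/2}k^{1/4}$. Therefore
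$$
E|\ell(\widetilde X)-\ell(0)|\le K\omega\sqrt{km}\le K\sqrt{m\omega}.
$$

*Step 3: rounding.* The regimes $X$ and $\widetilde X$ differ on at most $J$ blocks, so $|\Lambda_X(t;U)-\Lambda_{\widetilde X}(t;U)|\le2MJ\omega$.

If $X$ has no switch in $(s-2\omega,s]$, then $\widetilde X=X(s)$ on $[s-\omega,s]$, and so $\alpha_{\widetilde X}(s)=\alpha(s)e^{\beta X(s)}$. Both of these quantities always lie in $[0,M]$. Hence
$$
\Big|A_{\widetilde X}(t)-\int_0^te^{\beta X}dA\Big|\le2MJ\omega .
$$
The two errors are also at most $M\tau$, and thus
$$
|R(t,X,U)|\le|\ell(\widetilde X)-\ell(0)|+K\min(J\omega,1).
$$
Finally, $E\min(J\omega,1)\le\sqrt{\omega EJ}$. $\square$

*Proof of Theorem 1.*

(i) Equation (3) gives $S_x(t)=\exp\{-\int_0^te^{\beta x}dA\}$, which is (1).

Conversely, if Assumptions 1 and 2 hold for $\omega=0$, they hold for every $\omega>0$. Fix $t$ and a regime $x$. Apply Theorem 2 with $X=x$, and with $\mathcal X$ replaced by the levels of $x$ together with $0$. Letting $\omega\downarrow0$ gives $R(t,x,U)=0$ almost surely.

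Outside one null set, this holds for all rational $t$ and all regimes with rational switching times and levels in a countable dense subset of $\mathcal X$. The function $R$ is continuous in $t$, in the levels and, by Assumption 2(a), in the switching times. Hence $R$ vanishes identically. This is (3) with $\eta(t;U)=\Lambda_0(t;U)-A(t)$.

(ii) For a level $a$, put
$$
u_a(t)=\lambda_a(t;U)-\alpha(t)e^{\beta a},\qquad Q_a(t)=\exp\Big\{-\int_0^tu_a(s)\,ds\Big\}.
$$
Then $|u_a|\le M$. Model (1), for the regime that switches from $a$ to $a'$ at time $s$, says that
$$
E[F(s)Q_{a'}(t)]=1\quad(s\le t),\qquad\text{where }F=Q_a/Q_{a'} .
$$
Taking a mixed difference,
$$
E\big[\{F(s)-F(s-\varepsilon)\}\{Q_{a'}(s+\varepsilon)-Q_{a'}(s)\}\big]=0 .
$$
Both processes are uniformly Lipschitz. By Fubini's theorem, for almost every $s$ they are almost surely differentiable at $s$, with derivatives $(u_{a'}-u_a)F$ and $-u_{a'}Q_{a'}$. Divide by $\varepsilon^2$ and use dominated convergence. This gives
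$$
E[Q_a(u_{a'}-u_a)u_{a'}]=0\qquad\text{at almost every time.}
$$

Apply this to the switches $0\to a$ and $a\to0$, and write $v=u_a-u_0$. We obtain $E[Q_0vu_a]=0$ and $E[Q_avu_0]=0$. Therefore
$$
E[Q_0v^2]=E[(Q_a-Q_0)\,v\,u_0].
$$
Now $Q_0\ge e^{-M\tau}$ and $|Q_a(t)-Q_0(t)|\le e^{M\tau}\int_0^t|v|$. The Cauchy–Schwarz and Minkowski inequalities give
$$
\|v(t)\|_2\le Me^{2M\tau}\int_0^t\|v(s)\|_2\,ds\qquad\text{for almost every }t .
$$
By Gronwall's inequality, $v=0$ almost everywhere. Thus (3) holds for each constant regime. By continuity it holds for all of them simultaneously. Summing increments over the intervals of constancy extends it to every regime. $\square$

The next lemma concerns only the law $\mathsf P$.

**Lemma.** Let Assumption 4 hold, and let $T>0$ almost surely. There is a constant $K$, depending only on $\mathsf P$, $B$ and $\mathcal X$, such that
$$
|b_2-b_1|\le K\max\{\Gamma(b_1,L_1),\Gamma(b_2,L_2)\}
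$$
for all $(b_1,L_1)$ and $(b_2,L_2)$.

*Proof.* Denote the maximum by $\gamma$, and put $\delta=|b_2-b_1|$. Take a small $t_0>0$, and let $p=P\{T\le t_0\}\in(0,1/2]$. Constants do not depend on $t_0$ until it is fixed at the end.

If $\gamma>p/2$, then $\delta\le4B\gamma/p$. Assume therefore that $\gamma\le p/2$, and let $\kappa=\exp(B\max_{a\in\mathcal X}|a|)$. The first component of $\Gamma$ at $t_0$ gives
$$
(1-p)e^{L_i(t_0)/\kappa}\le1+p/2,\qquad (1-p)e^{\kappa L_i(t_0)}\ge1-p/2 .
$$
Consequently,
$$
p/(2\kappa)\le L_i(t_0)\le3\kappa p . \tag{5}
$$

Put $z=\sup_{t\le t_0}|L_2(t)-L_1(t)|+\delta p$. For $t\le t_0$, let $J(t)$ be the number of switches up to $t$, and let
$$
g(t)=e^{b_2X(0)}L_2(t)-e^{b_1X(0)}L_1(t).
$$
Then $|g(t)|\le Kz$. The difference $\log\pi_{b_2,L_2}(t)-\log\pi_{b_1,L_1}(t)$ is a sum over $J(t)+1$ intervals of constancy. Each term is at most $Kz$ in absolute value, and the sum equals $g(t)$ if $J(t)=0$. By (5), both logarithms lie in $[0,Kp]$. It follows that
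$$
\big|I(T>t)\{\pi_{b_2,L_2}(t)-\pi_{b_1,L_1}(t)\}-g(t)\big|\le Kz\{p+I(T\le t)+I(T>t)J(t)\}.
$$
Let $\zeta=p+EJ(t_0\wedge T)$. By dominated convergence, $\zeta\to0$ as $t_0\downarrow0$. Taking expectations with the factors $1$ and $\widetilde W$,
$$
|Eg(t)|+|E[\widetilde Wg(t)]|\le4\gamma+K\zeta z\qquad(t\le t_0). \tag{6}
$$

Write $\mu(b)=Ee^{bX(0)}$ and $\nu(b)=E[\widetilde We^{bX(0)}]/\mu(b)$. Since $Eg=\mu(b_2)L_2-\mu(b_1)L_1$, (5) and (6) give $z\le K(\delta p+\gamma+\zeta z)$. For small $t_0$ this implies $z\le K(\delta p+\gamma)$.

Next,
$$
E[\widetilde Wg(t_0)]-\nu(b_2)Eg(t_0)=\mu(b_1)L_1(t_0)\{\nu(b_2)-\nu(b_1)\}.
$$
The derivative $\nu'(b)$ is the covariance between $X(0)$ and $E\{\widetilde W\mid X(0)\}$ under the law tilted by $e^{bX(0)}$. By Assumption 4 it never vanishes. It is continuous, so it is bounded away from zero on $[-B,B]$. Together with (5) and (6), this gives
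$$
\delta p\le K\gamma+K\zeta\,\delta p .
$$
Fix $t_0$ so small that $K\zeta\le1/2$. Then $\delta\le2K\gamma/p$. $\square$

*Proof of Theorem 3.*

Consider any model that generates $\mathsf P$, and put $Q_0(t)=e^{A(t)-\Lambda_0(t;U)}$. For $\varphi=1$ or $\varphi=\widetilde W$, Assumption 3 gives
$$
E[\varphi\,I(T>t)\,\pi_{\beta,A}(t)]=E[\varphi\,Q_0(t)\,e^{-R(t,X,U)}].
$$
We have $EQ_0(t)=1$ and $E[\widetilde WQ_0(t)]=0$. Since $Q_0\le e^{M\tau}$ and $|R|\le2M\tau$,
$$
\Gamma(\beta,A)\le K\sup_{t<\tau}E|R(t,X,U)| . \tag{7}
$$

If $\omega=0$, the right side vanishes by Theorem 1, and (i) follows from the Lemma.

If $\omega>0$, note that $P\{T\ge\tau\mid W,X,U\}\ge e^{-M\tau}$. Hence $EJ\le e^{M\tau}E[J\,I(T\ge\tau)]$, and this bound is finite and determined by $\mathsf P$. Theorem 2 and (7) give $\Gamma(\beta,A)\le K\sqrt\omega$, with one constant for all models that generate $\mathsf P$. Applying the Lemma to two such models proves (ii). $\square$

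*Proof of Theorem 4.*

The process $X^\circ(s)=X(s)I(Z>s)$ is bounded, and its total variation is square integrable. It is the difference of two monotone processes with square-integrable end points. Therefore $\{X^\circ(s):s<\tau\}$ is a Donsker class [15, Example 2.11.16].

Uniformly bounded Donsker classes remain Donsker under Lipschitz combinations and under passage to closed convex hulls [15, Theorems 2.10.2, 2.10.3 and 2.10.6]. Applying these facts in turn, the classes
$$
\{e^{bX^\circ(s)}\},\qquad\Big\{\int_0^te^{bX^\circ}dL\Big\},\qquad\{W^jI(Z>t)\,\pi_{b,L}(t):j=0,1\}
$$
are Donsker. Here $|b|\le B$, $L(\tau)\le M\tau$ and $s,t<\tau$, and we used that $X^\circ=X$ on $[0,t]$ when $Z>t$.

Because $P\{Z=\tau\}>0$, we also have $\sup_{t<\tau}|\widehat G(t)-G(t)|=O_P(n^{-1/2})$. By independence of censoring, it follows that $\sup_{b,L}|\Gamma_n-\Gamma|=O_P(n^{-1/2})$. Hence
$$
\Gamma(\widehat\beta,\widehat L)\le\Gamma(\beta,A)+O_P(n^{-1/2}).
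$$
The proof of Theorem 3 gives $\Gamma(\beta,A)\le K\sqrt\omega$, and the Lemma completes the argument. $\square$

*Proof of Theorem 5.*

(i) By Theorem 1 the given model has the form (3), so its hazards depend only on the current treatment. Take the $k=\lceil\tau/\omega\rceil$ blocks $I_j$, with left end points $t_j$. Enlarge $U$ by fair signs $\sigma_1,\dots,\sigma_k$, independent of each other and of $(W,U)$. Write $\sigma(s)=\sigma_j$ on $I_j$, and put
$$
\Sigma=\sum_j\sigma_j,\qquad q=1+c\,\operatorname{sign}(\Sigma),\qquad \kappa=E[q\sigma_j]=\frac{c\,E|\Sigma|}{k},
$$
where $\operatorname{sign}(0)=0$. Then $Eq=1$. By Hölder's inequality, $E|\Sigma|\ge(E\Sigma^2)^{3/2}/(E\Sigma^4)^{1/2}\ge\sqrt{k/3}$. Hence $\kappa\ge c/\sqrt{3k}$.

For a real $\varepsilon$, define
$$
f(s)=\frac{\varepsilon\,\alpha(s)e^{\varepsilon A(s)}}{\kappa},\qquad \rho(t)=1+\int_0^t\sigma(s)f(s)\,ds,\qquad \psi_j(t,x)=\frac1{\rho(t_j)}\int_{I_j\cap[0,t]}x(s)f(s)\,ds .
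$$
Construct a new model by multiplying the conditional survival function under $x$ by
$$
\exp\Big\{-\varepsilon\int_0^tx\,dA\Big\}\prod_{j=1}^k\{1+\sigma_j\psi_j(t,x)\}. \tag{8}
$$

*The individual hazards.* On $I_j$, the factor (8) adds to the hazard the amount
$$
\varepsilon\alpha(t)x(t)-\frac{\sigma_j\,x(t)f(t)}{\rho(t_j)\{1+\sigma_j\psi_j(t,x)\}} .
$$
Let $|\varepsilon|\le c_1\kappa$, where $c_1>0$ is small and does not depend on $k$. Then $\sup|f|\le Kc_1$. We can thus ensure that $\rho\ge1/2$, $|\psi_j|\le1/2$ and $e^\beta+\varepsilon>0$, and that the added hazard is at most $c$ in absolute value. The new hazard lies in $[0,M]$ and depends only on the treatment within the current block. So Assumption 2 holds.

*The marginal model.* The variable $\psi_j$ depends only on the signs of earlier blocks. Hence the product in (8) has mean one for every regime. The new marginal hazard is $\alpha(t)\{e^{\beta x(t)}+\varepsilon x(t)\}$. This is (1), with hazard ratio $e^\beta+\varepsilon$.

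*The observed law.* Let $p=P\{X=1\mid W,U\}$ in the given model. In the new model, assign the constant regime $1$ with probability $pq\le(1-c)(1+c)<1$, and the regime $0$ otherwise. Draw $T$ according to Assumption 3.

Under the regime $0$, the factor (8) equals one, and $1-pq$ averages to $1-p$ over the signs. Under the regime $1$, the product in (8) telescopes to $\rho(t)$, and
$$
e^{-\varepsilon A(t)}E[q\rho(t)]=e^{-\varepsilon A(t)}\Big\{1+\kappa\int_0^tf(s)\,ds\Big\}=1 .
$$
Thus $P\{T>t,X=a\mid W\}$ is unchanged for $a=0,1$, and the new model generates $\mathsf P$. Since $\kappa\ge c\sqrt{\omega/(6\tau)}$, part (i) follows.

(ii) Apply the construction independently in each of the $m$ periods, with time measured from the start of the period. Each period has $k$ blocks. Use the base hazard $1$, $\beta=0$, $c=1/2$ and $p=W/2$.

Both the marginal survival functions and the joint probabilities of survival and treatment history given $W$ factor over the periods. By the identities above, (1) holds with hazard ratio $1+\varepsilon$, and the observed law is $\mathsf P_m$. This is valid for $|\varepsilon|\le c_2/\sqrt k=c_2\sqrt{m\omega}$, where $c_2$ is an absolute constant.

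Finally, take $\varepsilon=c_2\sqrt{m\omega}$ and $e^\beta=1+\varepsilon$. Under $\mathsf P_m$,
$$
E[I(T>t)\,\pi_{\beta,A}(t)]-1=E\exp\Big\{\varepsilon\int_0^tX(s)\,ds\Big\}-1\ge\frac{\varepsilon t}{4}.
$$
By (7), $\sup_tE|R(t,X,U)|\ge\sqrt{m\omega}/K$. Since $1+EJ\le m$, the bound of Theorem 2 is attained up to a constant. $\square$
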